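# Depth concentrates the sensitivity of small-kernel ReLU CNNs only at zero and Nyquist frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained convolutional neural networks (CNNs) respond unevenly to perturbations of different spatial frequencies. An explanation derived for linear networks with image-sized kernels is that weight decay favors the frequencies where the training images have most power, increasingly so with depth. We analyze ReLU networks with small kernels and all layers trained, on stationary Gaussian images with many more pixels than there are samples. The sensitivity spectrum of every non-constant global minimizer is governed by a variational problem that involves the image statistics but not the labels, the loss or the weight decay coefficient. For bounded power spectra, depth can concentrate sensitivity only at the frequencies $\{0,\pi\}^d$, wherever the power peaks. There is a phase transition. If these frequencies have enough power, they attract all of the sensitivity. If they have little, the optimal network is nonlinear and is sensitive to almost every frequency, including those absent from the data.

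## 1 Introduction

The robustness of a CNN depends on the spatial frequency of the perturbation applied to its input [Yin+19]. Godfrey et al. [God+22] proposed that this dependence is inherited from image statistics. They computed the representation cost of linear CNNs with image-sized kernels and drew three hypotheses from it:

I. Frequency sensitivity reflects the frequency content of the training images.

II. The effect strengthens with depth.

III. The effect strengthens with weight decay.

Their experiments also contained effects that the linear theory could not explain. Networks trained on high-pass filtered images stayed sensitive to the removed frequencies. For VGG models, sensitivity was smallest near the filter cutoff, where the filtered images have the most power. The authors suspected nonlinearity, small kernels and pooling, and left their analysis open.

We carry out that analysis for nonlinearity and small kernels together, at every depth. We work in the high-resolution regime, where the number of pixels is much larger than the number of samples. Call $\{0,\pi\}^d$ the set of *corner frequencies*. For images these are the constant pattern, the two finest stripe patterns and the checkerboard. We prove the following.

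- **Image statistics govern sensitivity.** The trained filters maximize the variance of the last hidden layer, whatever the labels. This gives a formula for the sensitivity spectrum (Theorem 4.1).
- **Depth creates peaks only at the corners.** For bounded power spectra, every infinite-depth limit of the sensitivity spectrum consists of atoms at the corners and an absolutely continuous part. That part vanishes if some corner has more than a quarter of the peak power. It is nonzero if all corners have little power. This is our main result (Theorem 4.2).
- **Nonlinear features leak into every band.** Either the features are exactly linear, or sensitivity is positive at almost every frequency (Theorem 4.4).
- **Positively correlated images can be solved at every depth.** For these, which include power laws, sensitivity does collapse to frequency zero (Theorem 4.5).

So hypothesis II gives the right answer for models of natural images because their power peaks at a corner. For other spectra, depth can move all sensitivity to the frequencies with the *least* power.

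## 2 Related work

**Representation cost of CNNs.** Fourier descriptions of linear CNNs appear in [Gun+18; DKS21; God+22], and two-layer linear networks with small kernels are studied in [JRG22]. Shallow ReLU CNNs have convex reformulations [EP21]. The closest work on deep nonlinear CNNs is [WJ24]. It shows, under a rank hypothesis, that most layers of a low-norm network retain few frequencies. Its filters are image-sized, its preference for low frequencies comes from a prescribed pooling filter, and it does not derive the input-gradient spectrum from image statistics. We borrow from [TVS23; Jac23; WJ24] the idea that a norm budget leaves most layers of a deep network almost nothing to waste.

**Frequency sensitivity.** [Car+20] conjectured that local kernels cause a high-frequency bias, with support from experiments and a linear uncertainty principle. Training dynamics of linear CNNs are related to image statistics in [CW23; PLG23], and contrastive encoders are analyzed in [TW26]. Sensitivity to directions absent from the data is proved in [MYV23; RW26], where it is a residue of random initialization. In our setting it occurs at the minimizer of the regularized objective.

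**Label independence.** First-layer filters trained on random labels align with the principal components of patches [Mae+20]. Near-orthogonality of high-dimensional samples is used to describe two-layer networks in [Fre+23]. We apply the same device to deep features, uniformly over the filters.

**Filtering and rectification.** The analogy between stacked convolutions and diffusion appears in [Luo+16; FT25], and our estimate (A.8) adapts the classical energy argument for the heat equation. Expanding the spectrum of a rectified Gaussian signal in convolution powers is also classical [VM66].

## 3 The sensitivity spectrum of a ReLU CNN

Fix a dimension $d\ge1$ and a kernel size $k\ge2$, and put $B=\{0,\dots,k-1\}^d$. An image is a real function on $(\mathbb Z/n)^d$, with $D=n^d$ pixels. We consider networks with $L$ convolutional layers and a dense last layer:
$$h^0=x,\qquad h^l=\operatorname{ReLU}(w^l*h^{l-1}+b^l),\qquad f(x)=Ah^L+b\in\mathbb R^K.\tag{3.1}$$
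Here $(w*y)_p=\sum_{s\in B}w_sy_{p-s}$, each $w^l_s$ is a $C_l\times C_{l-1}$ matrix, and $b^l\in\mathbb R^{C_l}$. We take $C_0=1$ and $1\le C_l\le C$ for an arbitrary fixed $C$. The *bias-free* variant sets every $b^l=0$ and keeps $b$. Statements cover both variants unless they specify one. Norms of weights are Frobenius norms.

Given images $x^1,\dots,x^N$ and $\lambda>0$, the objective is
$$\mathcal L\big(f(x^1),\dots,f(x^N)\big)+\lambda\Big(\|A\|^2+\sum_l\|w^l\|^2\Big).\tag{3.2}$$
The loss $\mathcal L$ is arbitrary and may depend on the labels and images in any way. A *trained network* is a global minimizer whose $N$ training outputs are not all equal. Its *sensitivity spectrum* is the probability measure
$$\mu_f\ \propto\ \sum_\omega \mathbb E\,|\nabla f(x)^Te_\omega|^2\,\delta_\omega\tag{3.3}$$
on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. The sum runs over the Fourier basis vectors $e_\omega$, and $x$ is a fresh image. This is the mean-square version of the quantity measured in [God+22].

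Integrals over $\mathbb T$ use Haar probability measure unless another measure is shown. Fix a *power spectrum* $\tau\ge0$ that is even, integrable and not almost everywhere zero. Put $\Gamma(s)=\int e^{is\cdot\omega}\tau$. The images are independent copies of a centered stationary Gaussian field whose covariance at each fixed lag $s$ tends to $\Gamma(s)$ as $n\to\infty$. Writing $\Lambda_n$ for the largest eigenvalue of the covariance matrix, we assume
$$\Lambda_n\,(N+\log n)=o(D).\tag{3.4}$$
For uniformly bounded spectra this says $N=o(D)$.

We next normalize the network. Let $\sigma_\beta(t)=\operatorname{ReLU}(t+\beta)-\operatorname{ReLU}(\beta)$, with $\sigma_{+\infty}(t)=t$ and $\sigma_{-\infty}=0$. Subtracting from each layer its value on the zero image turns (3.1) into
$$h^l=\sigma_{\beta^l}(w^l*h^{l-1}),\tag{3.5}$$
with one $\beta$ per channel. Every finite choice of the $\beta$'s arises in this way. Since $\sigma_{r\beta}(rt)=r\sigma_\beta(t)$ for $r>0$, the scale of each filter can be moved into $A$.

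Call a filter *normalized* if $\|w\|^2\le1/|B|$. Let $\Theta_L$ be the compact set of parameters $\theta=(w^l,\beta^l)_{l\le L}$ with normalized filters and $\beta^l\in[-\infty,\infty]^{C_l}$. In the bias-free variant, $\beta^l=0$.

The recursion (3.5) also makes sense on $\mathbb Z^d$. For a stationary random field $y$ on $\mathbb Z^d$, write $\|y\|^2=\mathbb E|y_0|^2$, and define its spectral measure by $\mathbb E[y_sy_0^T]=\int e^{is\cdot\omega}\,dS_y$.

**Definition 3.6.** Let $x,x'$ be independent centered Gaussian fields on $\mathbb Z^d$ with covariance $\Gamma$. For $\theta\in\Theta_L$, let $J$ be the Jacobian of $h^L$ at $x$, and set
$$a=h^L(x')-\mathbb Eh^L(x'),\qquad V(\theta)=\|a\|^2,\qquad \gamma=J^Ta.$$
Let $\nu_\theta$ be the spectral measure of the scalar field $\gamma$, and let $\mu_\theta=\nu_\theta/\nu_\theta(\mathbb T)$. We call $\theta$ *optimal* if $V(\theta)=V_L:=\max_{\Theta_L}V$, and put $\mathcal M_L=\{\mu_\theta:\theta\text{ optimal}\}$.

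Clearly $V_L>0$. Theorem 4.4 will show that $\nu_\theta\ne0$ whenever $V(\theta)>0$.

The corners enter through an elementary bound. Write $\hat w(\omega)=\sum_sw_se^{-is\cdot\omega}$ and $\rho(\omega)=\sum_i\sin^2\omega_i$. The function $\rho$ vanishes exactly at the corners. All proofs are in Appendix A.

**Lemma 3.7.** *Every normalized filter satisfies $\|\hat w(\omega)\|^2\le1-\rho(\omega)/|B|^2$.*

A real filter must divide its gain between $\omega$ and $-\omega$, except where the two coincide.

## 4 Regularized ReLU CNNs in frequency space

Our first theorem removes the training set from the problem.

**Theorem 4.1.** *Fix the architecture, a metric for weak convergence, and $\varepsilon>0$. Under (3.4), the following holds with probability tending to one as $n\to\infty$. For every loss, every $\lambda>0$ and every trained network $f$, the measure $\mu_f$ is within $\varepsilon$ of $\mathcal M_L$.*

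We now let the depth grow. Define
$$\tau_{\max}=\sup\tau,\qquad \tau_*=\max_{\zeta\in\{0,\pi\}^d}\tau(\zeta),\qquad \kappa=\max_u\frac{\int\tau^2|\hat u|^4}{4\pi\int\tau|\hat u|^2}>0,$$
where $u$ ranges over scalar filters with $\|u\|^2=1/|B|$. The constant $\kappa$ is a lower bound for the power that one ReLU can move to frequency zero.

**Theorem 4.2.** *Suppose $\tau$ is bounded and is continuous at the corners. Let $\mu_L\in\mathcal M_L$, and let $\mu$ be any weak subsequential limit as $L\to\infty$.*

*(a) There are masses $m_\zeta\ge0$ and an integrable $\varphi\ge0$ such that*
$$\mu=\sum_{\zeta\in\{0,\pi\}^d}m_\zeta\,\delta_\zeta+\varphi(\omega)\,d\omega.$$

*(b) Suppose hidden biases are allowed and $\tau_*>\tau_{\max}/4$. Then $\varphi=0$, and $m_\zeta=0$ unless $\tau(\zeta)=\tau_*$.*

*(c) Suppose $\tau_*<\kappa$. Then $\int\varphi>0$, and for all large $L$ the measure $\mu_L$ has an almost everywhere positive density.*

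The difficulty is that ReLU moves energy between frequencies, so Lemma 3.7 cannot simply be multiplied over layers. We get around this with the following inequality. It says that a stretch of layers which nearly conserves the energy of a backpropagated signal acts on it almost linearly, however long the stretch is.

**Lemma 4.3.** *Let $W_1,\dots,W_m$ be convolutions with normalized filters. Let $D_1,\dots,D_m$ be random coordinatewise $\{0,1\}$-valued masks, jointly stationary with a square-integrable field $y$. Put*
$$y'=W_1^TD_1\cdots W_m^TD_m\,y,\qquad y''=W_1^T\cdots W_m^T\,y.$$
*Then $\|y'-y''\|^2\le\|y\|^2-\|y'\|^2$.*

### 4.1 Finite depth

The next two results allow unbounded $\tau$.

**Theorem 4.4.** *Let $V(\theta)>0$. Exactly one of the following holds.*

*(i) The features are linear, $h^L=j*x$, and $\nu_\theta$ has the nonzero density $\tau|\hat j|^4$.*

*(ii) The features are nonlinear, and $\nu_\theta$ has a density that is positive almost everywhere on $\mathbb T$.*

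*Bias-free networks are always in case (ii).*

**Theorem 4.5.** *Suppose hidden biases are allowed and $\Gamma(s)>0$ for all $s$. At every depth, every optimal $\theta$ has linear features, and*
$$\mu_\theta\ \propto\ \tau(\omega)\,|\hat u(\omega)|^{4L}\,d\omega.$$
*Here $u$ maximizes $\int\tau|\hat u|^{2L}$ over nonnegative normalized scalar filters. As $L\to\infty$, these measures converge to $\delta_0$.*

### 4.2 $L=1$: a nonlinear closed form

Take one bias-free channel with filter $u$. Then $V$ is proportional to $\|u*x\|^2$, so an optimal $u$ is a top principal component of the image patches.

Let $P=\tau|\hat u|^2/\int\tau|\hat u|^2$. Its Fourier coefficient at lag $s$ is the correlation $r$ of two pre-activations at that lag. Both are positive with probability $\phi'(r)=\frac14+\frac{\arcsin r}{2\pi}$. The covariance of their rectifications is proportional to $\phi(r)=\int_0^r\phi'$. Since $x$ and $x'$ are independent, these two factors multiply. Expanding $\phi\phi'$ in powers of $r$ gives the density
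$$\mu_\theta\ \propto\ |\hat u|^2\Big(\frac1{16}P+\frac3{16\pi}P*P+\cdots\Big).\tag{4.6}$$
All coefficients are nonnegative. The first term has the shape of a linear network's spectrum. The even convolution powers of $P$ peak at frequency zero even when $\tau$ vanishes there.

## 5 Consequences for the three hypotheses

### 5.1 Image statistics and depth

Theorem 4.1 is a precise form of hypothesis I, since $\mathcal M_L$ depends only on $\tau$ and the architecture. In the examples of this subsection, hidden biases are allowed.

Consider the power law $\tau=(\sum_i\sin^2(\omega_i/2))^{-\alpha/2}$ with $0<\alpha<d$. It is a mixture of the functions $\exp(-t\sum_i\sin^2(\omega_i/2))$, whose Fourier coefficients are transition probabilities of a continuous-time random walk. So $\Gamma>0$, and Theorem 4.5 confirms hypothesis II.

In general hypothesis II is false. The spectrum $\tau=1+2\rho/d$ has maximum $3$, and it attains its minimum $1$ exactly at the corners. By Theorem 4.2(b), depth moves all sensitivity to these minima.

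To see the phase transition, take $\tau=t+\mathbf 1_E$, where $E$ is a closed symmetric set of positive measure that contains no corner. Part (b) applies for $t>1/3$, and part (c) applies for all sufficiently small $t\ge0$.

### 5.2 Weight decay

The coefficient $\lambda$ does not enter $\mathcal M_L$. As long as the training outputs are not all equal, it has no effect on the set of possible limiting shapes. In particular, hypothesis III fails in this regime whenever $\mathcal M_L$ is a single measure.

### 5.3 High-pass filtered images

Suppose $\tau$ vanishes near zero. By Theorem 4.4, a bias-free network of any depth keeps a positive share of its sensitivity in the removed band. Formula (4.6) shows the mechanism. With hidden biases, the same holds at every large depth if $\tau_*<\kappa$.

Both nonlinearity and small kernels are needed. Linear features give the density $\tau|\hat j|^4$, which vanishes in the band. With image-sized kernels, deleting the removed frequencies from $w^1$ preserves the training outputs and lowers the penalty, so a minimizer ignores them. The leakage that [God+22] also saw with image-sized kernels therefore cannot come from exact minimization on exactly filtered data.

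Finally, take $\tau=|\omega|^{-1}$ on $[-\pi,\pi]^2$ and set it to zero on $[-\pi/2,\pi/2]^2$. This models the filtered CIFAR10 images of [God+22]. Here $\tau_*=\tau_{\max}/2$. With hidden biases, depth therefore moves sensitivity away from the cutoff and toward $(\pi,0)$ and $(0,\pi)$. This agrees qualitatively with the high-frequency rise of their VGG curves, although those experiments lie outside our assumptions.

### 5.4 Arbitrary datasets

The corners remain special without Gaussianity or a bound on $N$. A linear function depends only on the corner frequencies exactly when it is invariant under translations by $(2\mathbb Z)^d$. Deep minimum-norm networks acquire this invariance.

**Proposition 5.1.** *Fix $n>k$, finitely many images of which no two are translates, and target outputs that are not all equal. Allow hidden biases. There are $M<\infty$ and $r<1$ such that, for all sufficiently large widths and depths, every minimum-norm interpolant satisfies*
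$$|f(x)-f(Tx)|\le Mr^L\|x\|_2$$
*for every image $x$ and every translation $T$ by an element of $(2\mathbb Z)^d$.*

## 6 Limitations and open questions

Our main results concern global minimizers on grayscale Gaussian images, with $n\to\infty$ taken before $L\to\infty$. Under (3.4) the dense layer can fit any labels, and we make no claim about generalization. Some restriction on $N$ is needed for a label-independent answer, since enough labels determine the function itself. We do not treat gradient descent, pooling, strides or residual connections.

Three questions remain open within our model. We do not locate the phase boundary inside the range $\kappa\le\tau_*\le\tau_{\max}/4$. We do not determine when $\mathcal M_L$ is a single measure. In Theorem 4.2(c) we prove leakage into every band at each large depth, but not that the limiting density $\varphi$ is positive in every band.

## A Proofs

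We use the Hermite (Wiener chaos) expansion and two standard facts [Jan97; BLM13]. Let $F$ be a Lipschitz function of a Gaussian vector with covariance $\Sigma$.

- **Poincaré inequality.** $\operatorname{Var}F\le\mathbb E\langle\nabla F,\Sigma\nabla F\rangle$, with equality only if $F$ is almost surely affine. The right side can be halved if $F$ is orthogonal to all affine functions.
- **Concentration.** $\mathbb P(|F-\mathbb EF|>t)\le2\exp\big(-t^2/(2\|\Sigma\|_{\rm op}\operatorname{Lip}(F)^2)\big)$.

A nonzero trigonometric polynomial vanishes only on a null set. Hence, under $\Gamma$, any finite set of pixels has a nondegenerate Gaussian law.

### A.1 Proofs of Lemmas 3.7 and 4.3, and basic bounds

*Proof of Lemma 3.7.* For a real scalar filter, $|\hat u(\omega)|=\max_\vartheta\sum_su_s\cos(s\cdot\omega+\vartheta)$. By Cauchy–Schwarz,
$$|\hat u(\omega)|^2\le\tfrac12\|u\|^2\Big(|B|+\Big|\sum_se^{2is\cdot\omega}\Big|\Big).$$
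In $|\sum_se^{2is\cdot\omega}|^2=\sum_{s,t}\cos(2(s-t)\cdot\omega)$, keep the terms with $\{s,t\}=\{0,e_i\}$ and bound the others by $1$. This gives the upper bound $|B|^2-4\rho$, whose square root is at most $|B|-2\rho/|B|$. Substitute this and sum over pairs of channels. ∎

*Proof of Lemma 4.3.* Expand a coordinate of $y''$ as a sum $\sum_it_i$ over paths. The same coordinate of $y'$ is $\sum_im_it_i$ with $m_i\in\{0,1\}$. So, coordinatewise,
$$|y'|+|y''-y'|\le\sum_i|t_i|.$$
The right side is obtained from the formula for $y''$ by replacing all weights and all entries of $y$ by their absolute values. The new filters are still normalized, so this field has norm at most $\|y\|$ by Lemma 3.7. Square, discard the cross term and take expectations. ∎

From now on, $W_l$ is convolution with $w^l$, and $D_l$ is the mask $\mathbf 1[w^l*h^{l-1}+\beta^l>0]$ at $x$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $J=D_LW_L\cdots D_1W_1$ almost surely.

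Put $g^l_s=\|w^l_s\|$ and $g=g^L*\cdots*g^1$. Each $g^l$ is a nonnegative normalized filter, so $\sum_sg^l_s\le1$. The vector $J_{pq}=\partial h^L_p/\partial x_q$ satisfies
$$|J_{pq}|\le g_{p-q}.\tag{A.1}$$
The same bound holds if the masks are removed and all weights are replaced by their absolute values.

Let $Z_L=\max_u\int|\hat u|^{2L}$, over nonnegative normalized scalar filters. Then
$$\|g\|^2\le Z_L\asymp L^{-d/2}.\tag{A.2}$$
The first inequality is Hölder's. The upper bound on $Z_L$ follows from Lemma 3.7. For the lower bound use the box filter $\chi_s=1/|B|$, which has $|\hat\chi|^2\ge1-O(|\omega|^2)$.

**Lemma A.3.** *Let $u_L$ be nonnegative normalized scalar filters with $\max|\hat u_L|^{2L}\ge Z_L$. Outside any neighborhood of $0$, $|\hat u_L|^L$ tends to zero uniformly and exponentially fast.*

*Proof.* By (A.2), $\max|\hat u_L|=\hat u_L(0)=|B|\langle u_L,\chi\rangle$ tends to $1$. Hence $u_L\to\chi$. Finally, $|\hat\chi|<1$ away from $0$. ∎

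**Lemma A.4.** *The features $h^l_p$ and their gradients are continuous in $\theta$ as elements of $L^2$. Consequently the covariances of $a$ are continuous in $\theta$, and $\nu_\theta$ is weakly continuous.*

*Proof.* Use induction on $l$. Along a convergent sequence of parameters, a pre-activation and its gradient converge in $L^2$, say to $z$ and $\nabla z$. The features converge because $\sigma_\beta(t)$ is jointly continuous and bounded by $|t|$. The mask converges in probability off the set $\{z+\beta=0\}$, and $\nabla z=0$ almost surely on that set. So the gradients converge too. The covariances of $\gamma$ are finite sums of products of second moments of $a$ and of $J$. ∎

### A.2 Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* Since $h^L(0)=0$, affine features are linear. If $h^L=j*x$, then $a$ has spectral density $\tau\hat j\hat j^*$, and $\gamma$ has density $\tau|\hat j|^4$. This is nonzero because $V(\theta)=\int\tau|\hat j|^2>0$. Bias-free features are nonnegative and nonconstant, so they are not linear.

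Now suppose the features are nonlinear. Expand $\gamma$ in chaoses of $x'$ and $x$ jointly. The components are mutually uncorrelated stationary fields. Each has degree at least one in $x'$. Its spectral measure is therefore the image of an integrable density under a sum map $\mathbb T^m\to\mathbb T$. Hence $\nu_\theta$ is absolutely continuous.

A Lipschitz function that is not affine is not a polynomial. So for arbitrarily large $r$, the degree-$r$ component
$$\sum_{t_1,\dots,t_r}Q(t_1,\dots,t_r)\,{:}x_{p+t_1}\cdots x_{p+t_r}{:}$$
of $h^L_p$ is nonzero. Here colons denote Wick products, and $Q$ is symmetric, $\mathbb R^{C_L}$-valued and *finitely supported*. Thus $F(\eta)=\sum_tQ(t)e^{i\sum_mt_m\cdot\eta_m}$ is a nonzero trigonometric polynomial on $\mathbb T^r$.

The degree-$(r-1)$ component of $J_{pq}$ is
$$r\sum_{t_2,\dots,t_r}Q(q-p,t_2,\dots,t_r)\,{:}x_{p+t_2}\cdots x_{p+t_r}{:}\,.$$
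Consider the component of $\gamma_q=\sum_pa_p\cdot J_{pq}$ of degree $r$ in $x'$ and degree $r-1$ in $x$. Summing over $p$ shows that its Fourier kernel at $(\eta,\xi)\in\mathbb T^r\times\mathbb T^{r-1}$ is $re^{iq\cdot\omega}G(\eta,\xi)$, where
$$\omega=\sum_m\eta_m+\sum_m\xi_m,\qquad G(\eta,\xi)=F(\eta)^TF(-\omega,\xi).$$
Its spectral measure is a positive multiple of the image of $|G|^2\prod\tau(\eta_m)\prod\tau(\xi_m)$ under $(\eta,\xi)\mapsto\omega$.

At $\xi=-(\eta_2,\dots,\eta_r)$ we have $G=|F(\eta)|^2$. So $G$ is a nonzero trigonometric polynomial, and it is nonzero almost everywhere. It follows that $\nu_\theta(E)>0$ whenever $\int_E\tau^{*(2r-1)}>0$.

Since $\tau$ is even and nonzero, $\tau*\tau$ is bounded below by a positive constant near $0$. Finitely many sums of that neighborhood cover $\mathbb T$. Hence $\tau^{*(2r-1)}$ is positive everywhere for large $r$, and $\nu_\theta$ charges every set of positive measure. ∎

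*Proof of Theorem 4.5.* The Poincaré inequality, (A.1), positivity of $\Gamma$ and Hölder's inequality give
$$\begin{aligned}V(\theta)&\le\sum_{q,q'}\Gamma(q-q')\,\mathbb E\langle J_{0q},J_{0q'}\rangle\le\sum_{s,t}\Gamma(s-t)g_sg_t\\&=\int\tau\prod_l|\hat g^l|^2\le\prod_l\Big(\int\tau|\hat g^l|^{2L}\Big)^{1/L}\le\max_u\int\tau|\hat u|^{2L}.\end{aligned}$$
One channel with $\beta=+\infty$ and a maximizing filter in every layer attains the right side. So an optimal $\theta$ gives equality throughout.

The first equality forces $h^L=j*x$. The second forces $\langle j_s,j_t\rangle=g_sg_t$, and so $|\hat j|=|\hat g|$. The last two force each $g^l$ to be a maximizer and all the $|\hat g^l|$ to agree almost everywhere on $\{\tau>0\}$. Theorem 4.4(i) now gives the formula with $u=g^1$.

Since $\Gamma\ge0$, we have $V_L\ge\Gamma(0)Z_L$. Hence $\max|\hat u|^{2L}\ge Z_L$, and Lemma A.3 makes the mass of $\tau|\hat u|^{4L}$ away from $0$ exponentially small. By Cauchy–Schwarz its total mass is at least $V_L^2/\Gamma(0)\gtrsim L^{-d}$. ∎

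### A.3 Proof of Theorem 4.1

In this subsection, $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$, uniformly in $\theta$ and in the vector $\alpha$ below.

**Lemma A.5.** *For $\alpha\in\mathbb R^N$ with $\sum_i\alpha_i=0$, put $H=\sum_i\alpha_ih^L(x^i)$. For each fixed lag $s$,*
$$\frac1D\sum_pH_{p+s}H_p^T=|\alpha|^2\big(\mathbb E[a_sa_0^T]+o(1)\big).$$

*Proof.* By polarization it suffices to treat the scalar fields $F(x)_p=h^L_{p+s,c}\pm h^L_{p,c'}$, where $c,c'$ are channels. Let $v_n(\theta)=\operatorname{Var}F(x)_0$. These variances converge, uniformly in $\theta$, to their values on $\mathbb Z^d$. Indeed, $F(x)_0$ is a uniformly Lipschitz function of a fixed set of pixels whose Gaussian law converges.

Fix $\theta$ and a unit vector $\alpha$, and let $X=D^{-1/2}\|\sum_i\alpha_iF(x^i)\|_2$. Independence, stationarity and $\sum_i\alpha_i=0$ give $\mathbb EX^2=v_n(\theta)$. By Lemma 3.7, $F$ is $2$-Lipschitz, so $X$ is a $2D^{-1/2}$-Lipschitz function of the sample. Gaussian concentration then gives, for each $\varepsilon>0$ and large $n$,
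$$\mathbb P\big(|X^2-v_n(\theta)|>\varepsilon\big)\le2e^{-c_\varepsilon D/\Lambda_n},$$
with $c_\varepsilon>0$ independent of $\theta$ and $\alpha$.

A $\frac14$-net of at most $9^N$ unit vectors controls this quadratic form in $\alpha$ up to a factor of $2$.

It remains to discretize $\theta$. With probability tending to one, all training pixels have size at most $D$. Since $\sum_sg^l_s\le1$, so do all pre-activations. Clipping each $\beta$ to $[-D,D]$ therefore leaves the training features unchanged. On the clipped parameter set, each feature is $O(D)$-Lipschitz in $\theta$.

A $D^{-2}$-net of that set has $D^{O(1)}$ points. Rounding to it changes $X$ by $O(\sqrt N/D)$. By Lemma A.4 and compactness, clipping and rounding change $v_n$ by $o(1)$. The union bound is $9^ND^{O(1)}e^{-c_\varepsilon D/\Lambda_n}$, which tends to zero by (3.4). ∎

*Proof of Theorem 4.1.* A trained network has nonzero filters, so we can write it as $Ah^L+b$ with $\|w^l\|^2=1/|B|$. Rescaling preserves the product of the layer norms. By the arithmetic-geometric mean inequality, the original sum of squared norms is at least
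$$(L+1)\big(|B|^{-L}\|A\|^2\big)^{1/(L+1)}.$$
Conversely, any $\theta'\in\Theta_L$ and dense layer $A'$ can be rescaled so that their sum of squared norms is at most the corresponding expression in $A'$. Infinite $\beta$'s can be replaced by finite ones without changing the training outputs. So $\|A\|$ is minimal among all $(\theta',A',b')$ with the same training outputs.

Let $Y\ne0$ be the matrix of training outputs and $\Phi_\theta$ the matrix of features, both with one row per sample and centered across samples. Lemma A.5 gives $\Phi_\theta\Phi_\theta^T=D(V(\theta)I+o(1))$ in operator norm on $\mathbf 1^\perp$. Since $Y=\Phi_\theta A^T$,
$$\|Y\|^2\le D\,(V(\theta)+o(1))\,\|A\|^2.$$
An optimal $\theta'$ fits the same outputs with $\|A'\|^2\le\|Y\|^2/(D(V_L-o(1)))$. Therefore $V(\theta)\ge V_L-o(1)$. By continuity and compactness, $\theta$ is within $o(1)$ of the optimal set.

Minimality also puts each row $A_m$ of $A$ in the row space of $\Phi_\theta$. That is, $A_m=\sum_i\alpha_{mi}h^L(x^i)$ with $\sum_i\alpha_{mi}=0$. Up to normalization, the Fourier coefficient of $\mu_f$ at lag $s$ is
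$$\sum_{m,q}\mathbb E[\partial_{q+s}f_m\,\partial_qf_m]=\sum_{t,t'}\sum_{m,q}A_{m,q+s+t}^T\;\mathbb E\big[J_{s+t,s}J_{t',0}^T\big]\;A_{m,q+t'},$$
where $t,t'$ range over a fixed finite set.

The expectations on the right converge to their values on $\mathbb Z^d$, uniformly in $\theta$, because $J$ is bounded and the local Gaussian laws converge in total variation. By Lemma A.5, the whole expression is
$$D\sum_m|\alpha_m|^2\,\big(\mathbb E[\gamma_s\gamma_0]+o(1)\big).$$
By Theorem 4.4 and Lemma A.4, $\nu_\theta(\mathbb T)$ is bounded below near the optimal set. So each Fourier coefficient of $\mu_f$ is within $o(1)$ of that of $\mu_\theta$. Continuity of $\mu_\theta$ completes the proof. ∎

### A.4 Proof of Theorem 4.2

Let $\theta$ be an optimal parameter at depth $L$ with $\mu_\theta=\mu_L$. Limits are now taken as $L\to\infty$. Implicit constants depend only on $\tau,d,k,C$.

**Step 1: a Poincaré inequality at each frequency.** Let $\psi\ge0$ be an even trigonometric polynomial. On finitely supported deterministic $v$, the quadratic form $\mathbb E\int\psi\,|\widehat{J^Tv}|^2$ is translation invariant and has finite range. So it equals $\int\hat v^*M_\psi\hat v$ for a matrix trigonometric polynomial $M_\psi\succeq0$, which is linear in $\psi$.

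If $\psi\ge\tau$, this form bounds $\operatorname{Var}\sum_pv_p\cdot h^L_p$, by the Poincaré inequality. Hence $a$ has a spectral density $S$, and
$$S\preceq M_\psi\ \text{ if }\psi\ge\tau,\qquad M_1\preceq I,\qquad\int\operatorname{tr}M_1\le Z_L,\qquad\int\psi\,d\nu_\theta=\int\operatorname{tr}(SM_\psi).\tag{A.6}$$
The second statement follows from Lemma 3.7, and the third from (A.1) and (A.2). For the fourth, expand the covariances of $\gamma$ as finite sums, use the independence of $a$ and $J$, and apply Parseval's identity.

**Step 2: the optimal variance.** We claim that
$$(\kappa-o(1))Z_L\le V_L\le\tau_{\max}Z_L,\qquad\text{and}\quad V_L\ge(\tau_*-o(1))Z_L\ \text{ with hidden biases}.\tag{A.7}$$
The upper bound follows from (A.6), which holds for every parameter in $\Theta_L$.

Let $u_L$ attain $Z_L$. By Lemma A.3, the probability densities $|\hat u_L|^{2L}/Z_L$ converge to $\delta_0$. For a corner $\zeta$, the filter $e^{is\cdot\zeta}(u_L)_s$ is real. Using it in every layer with $\beta=+\infty$ gives variance $(\tau(\zeta)+o(1))Z_L$. This proves the last bound.

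For the first bound, take every $\beta=0$. Use a filter $u$ attaining $\kappa$ in the first layer and $u_L$ in the others. The later layers act linearly, since their inputs and weights are nonnegative. Put $\tau_u=\tau|\hat u|^2$. The second Hermite component of $\operatorname{ReLU}(u*x)$ has spectral density $(\tau_u*\tau_u)/(4\pi\int\tau_u)$. This is continuous and equals $\kappa$ at $0$. Integrating it against $|\hat u_L|^{2L-2}\ge|\hat u_L|^{2L}$ proves the claim.

**Step 3: the features concentrate near the corners.** For a stationary field $y$, define
$$\mathcal E(y)=\int\rho\,d\operatorname{tr}S_y=\tfrac14\sum_i\mathbb E|y_{2e_i}-y_0|^2.$$
A coordinatewise $1$-Lipschitz map increases neither $\mathcal E$ nor the total variance. Together with Lemma 3.7, this gives
$$\mathcal E(h^l)\le\mathcal E(h^{l-1}),\qquad\operatorname{Var}h^l_0\le\operatorname{Var}h^{l-1}_0-|B|^{-2}\mathcal E(h^{l-1}).$$
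Sum over the second half of the layers, and use $\operatorname{Var}h^{\lfloor L/2\rfloor}_0\le\tau_{\max}Z_{\lfloor L/2\rfloor}\lesssim Z_L$. We obtain $\int\rho\operatorname{tr}S=\mathcal E(h^L)\lesssim Z_L/L$. So the sets $U_R=\{\rho\le R/L\}$ satisfy
$$\int_{\mathbb T\setminus U_R}\operatorname{tr}S\lesssim Z_L/R,\qquad|U_R|\lesssim R^{d/2}Z_L.\tag{A.8}$$

For a large fixed $R$, (A.7) and (A.8) give $\int_{U_R}\operatorname{tr}S\gtrsim Z_L$. Cauchy–Schwarz and $(\operatorname{tr}S)^2\le C\operatorname{tr}S^2$ then give $\int\operatorname{tr}S^2\gtrsim Z_L$. By (A.6), $\int\operatorname{tr}S^2\le\tau_{\max}\|\gamma\|^2$ and $\|\gamma\|^2\le V_L$. Therefore
$$\|\gamma\|^2\asymp Z_L.\tag{A.9}$$

**Step 4: proof of (a).** Define the backpropagated fields
$$\delta^L=a/\sqrt{Z_L},\qquad\delta^{l-1}=W_l^TD_l\,\delta^l,$$
so that $\delta^0=\gamma/\sqrt{Z_L}$. Pad all widths to $C$ with zero channels. Pass to a further subsequence along which, for every fixed $l$, the parameters of layer $l$ converge and $\|\delta^l\|^2$ tends to a limit $E_l$. By Lemma 3.7, (A.7) and (A.9),
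$$0<E_0\le E_1\le\cdots\le\tau_{\max}.$$
The spectral measure of $\delta^0$ tends to $E_0\mu$.

Fix $\varepsilon>0$, and fix $l$ with $\sup_mE_m-E_l<\varepsilon^2$. Choose $l'=l'(L)\to\infty$ so slowly that $\|\delta^{l'}\|^2-\|\delta^l\|^2\le\varepsilon^2$ for large $L$. Put
$$\eta=W_{l+1}^T\cdots W_{l'}^T\,\delta^{l'}.$$
This field has three properties.

1. $\|\delta^l-\eta\|\le\varepsilon$, by Lemma 4.3.
2. $\mathcal E(\eta)\le\tau_{\max}\sup_\omega\rho\,(1-\rho/|B|^2)^{l'-l}\to0$, by Lemma 3.7.
3. $\mathbb E|\eta_0|^4\lesssim1$. Indeed, $h^L_0$ is $\sqrt{Z_L}$-Lipschitz by (A.1) and (A.2), so Gaussian concentration bounds the fourth moment of $\delta^L_0$. Masks contract the $L^4$ norm, and so does each $W_m^T$ because $\sum_sg^m_s\le1$.

By property 1, $\delta^0$ is within $\varepsilon$ of the field
$$q\mapsto\sum_{t,c}\xi^{t,c}_q\,\eta_{q+t,c},\qquad\xi^{t,c}_q=\partial h^l_{q+t,c}/\partial x_q.$$
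The number of terms does not depend on $L$. Each $\xi^{t,c}_0$ is bounded by $1$ and depends on a fixed finite set of pixels. By Lemma A.4 it converges in $L^2$, and hence in $L^4$.

Approximate each limit in $L^4$ by a bounded Lipschitz function of the same pixels. By property 3 and Hölder's inequality, we can substitute these approximants at a further cost of at most $\varepsilon$ for large $L$. Split each approximant into its mean and a centered part. This gives
$$\delta^0=y+y'+y'',\qquad\|y''\|\le2\varepsilon.$$
Here $y$ is a fixed finite convolution of $\eta$. The field $y'$ is a fixed finite sum of fields $\tilde\xi_q\,\eta_{q+t,c}$, where $\tilde\xi_0$ is centered, bounded, Lipschitz, local and independent of $L$.

By property 2, $\mathcal E(y)\to0$. So every limit of $S_y$ is supported on the corners.

To treat $y'$, fix a finitely supported real sequence $v$. For $r\in\{0,1\}^d$, put
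$$X_r=\sum_{q\equiv r\ (\mathrm{mod}\ 2)}v_q\tilde\xi_q.$$
This is a centered function of $x$ with Lipschitz constant $O_\varepsilon(\|v\|_2)$, by locality and Cauchy–Schwarz. So $\|X_r\|_{L^4}=O_\varepsilon(\|v\|_2)$. By property 2, $\eta_{q+t}-\eta_{r+t}\to0$ in $L^2$ whenever $q\equiv r$. Consequently
$$\Big\|\sum_qv_q\tilde\xi_q\,\eta_{q+t,c}\Big\|_{L^2}\le\sum_r\|X_r\|_{L^4}\|\eta_{r+t,c}\|_{L^4}+o(1)=O_\varepsilon(\|v\|_2)+o(1).$$
No independence between $\eta$ and $x$ was used. Every limit $\nu'$ of $S_{y'}$ thus satisfies $\int|\hat v|^2d\nu'\le O_\varepsilon(1)\int|\hat v|^2$ for all such $v$. Hence $\nu'$ has a bounded density.

Finally, $S_{\delta^0}\le3(S_y+S_{y'}+S_{y''})$ as measures, and this inequality passes to subsequential limits. For a Lebesgue null set $F$ containing no corner, we get $E_0\mu(F)\le12\varepsilon^2$. Since $\varepsilon$ was arbitrary, (a) follows.

**Step 5: the linear part of the features.** Put
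$$j_s=\mathbb EJ_{s0},\qquad\Delta=\sum_s\mathbb E|J_{s0}-j_s|^2.$$
By Gaussian integration by parts, the first chaos of $h^L$ is $j*x$. So $S=\tau\hat j\hat j^*+S^\circ$ with $S^\circ\succeq0$. The halved Poincaré inequality gives $\int\operatorname{tr}S^\circ\le\tau_{\max}\Delta/2$.

We also have
$$\|j\|^2+2\Delta\le Z_L.\tag{A.10}$$
To see this, let $X$ be one coordinate of $J_{s0}$. It is the sum of a subset of the path weights. So it lies in $[-Q,P]$, where $P$ and $-Q$ are the sums of the positive and the negative path weights. By symmetry, assume $m=\mathbb EX\ge0$. Put $G=P+Q$ and $z=P-m$.

Since $\mathbb E[(P-X)(X+Q)]\ge0$, we have $\operatorname{Var}X\le z(G-z)$. Also $0\le m\le G-z$. Thus
$$m^2+2\operatorname{Var}X\le(G-z)^2+2z(G-z)=G^2-z^2\le G^2.$$
Summing over channels and offsets proves (A.10), by the absolute-value version of (A.1) and by (A.2).

Take $R=\sqrt L$. For large $L$, the set $U_R$ consists of shrinking neighborhoods of the corners. Let $I_\zeta$ be the integral of $|\hat j|^2$ over the neighborhood of $\zeta$. Continuity of $\tau$ at the corners, (A.8) and (A.10) give
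$$\int\tau|\hat j|^2=\sum_\zeta\tau(\zeta)I_\zeta+o(Z_L),\qquad\sum_\zeta I_\zeta\le Z_L-2\Delta.\tag{A.11}$$

**Step 6: proof of (b).** Combining (A.7), (A.11) and the bound on $S^\circ$ gives
$$\tau_*Z_L-o(Z_L)\le V_L\le\tau_*Z_L-\sum_\zeta(\tau_*-\tau(\zeta))I_\zeta-\Big(2\tau_*-\frac{\tau_{\max}}2\Big)\Delta+o(Z_L).$$
The last bracket is positive by hypothesis. So $\Delta=o(Z_L)$, and $I_\zeta=o(Z_L)$ whenever $\tau(\zeta)<\tau_*$. With (A.8), this shows that $\operatorname{tr}S$ has mass $o(Z_L)$ outside any neighborhood of the corners where $\tau=\tau_*$.

Write $\gamma=(\mathbb EJ)^Ta+(J-\mathbb EJ)^Ta$. The first term has spectral density $\hat j^*S\hat j\le\operatorname{tr}S$, since $|\hat j|\le1$. For the second term, condition on $x$ and use $S\preceq\tau_{\max}I$. Its squared norm is at most $\tau_{\max}\Delta=o(Z_L)$. Together with (A.9), this proves (b).

**Step 7: proof of (c).** If the features were linear, (A.11) would give $V_L\le(\tau_*+o(1))Z_L$. For large $L$ this contradicts (A.7). Theorem 4.4 therefore shows that $\mu_L$ has an almost everywhere positive density.

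Suppose that $\int\varphi=0$. Then $\int\rho\,d\nu_\theta=o(Z_L)$ along the subsequence. For each $\varepsilon>0$ there is a constant $K_\varepsilon$ with $\tau\le\tau_*+\varepsilon+K_\varepsilon\rho$. By (A.6),
$$S\preceq(\tau_*+\varepsilon)M_1+K_\varepsilon M_\rho.$$
For $t>0$, let $\Pi(\omega)$ project onto the eigenspaces of $S(\omega)$ with eigenvalue at least $t$. Then $\Pi\preceq S/t$, so
$$\operatorname{tr}S\le Ct+\operatorname{tr}(\Pi S)\le Ct+(\tau_*+\varepsilon)\operatorname{tr}M_1+\frac{K_\varepsilon}t\operatorname{tr}(SM_\rho).$$
Integrate over $U_R$ for fixed $R$, and apply (A.6) and (A.8). We obtain
$$\kappa\le\limsup V_L/Z_L\le\tau_*+\varepsilon+O(tR^{d/2})+O(1/R).$$
Let $t\to0$, then $R\to\infty$, then $\varepsilon\to0$. This gives $\kappa\le\tau_*$, a contradiction. ∎

### A.5 Proof of Proposition 5.1

We first build an interpolant. Using shift filters and large biases, finitely many layers copy all translates of a training image into separate channels, up to an additive constant. At each site, the channel vector is then a translate of that image. Different training images give disjoint sets of such vectors.

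Filters supported at $0$ implement a fully connected ReLU network at each site. A few more layers can therefore send $x^i$ to the constant image $i$ in a single channel. Add a last hidden layer with units $\operatorname{ReLU}(t-m+1)$ for $m=1,\dots,N$. Their values on the training set form an invertible triangular matrix, so the dense layer can fit the targets.

Before the last hidden layer, insert any number of one-channel layers with the box filter $\chi$. These have $\|\chi\|^2=1/|B|$ and preserve positive constant images. So the normalized dense layer of this interpolant has norm independent of $L$. By the rescaling argument in the proof of Theorem 4.1, every minimum-norm interpolant has a normalized form with $\|A\|\le M/2$, for a constant $M$ independent of depth and width.

By equivariance, $h^l(x)-h^l(Tx)=(I-T)h^l(x)$. This image has no component at a corner frequency. Let $r^2<1$ be the maximum of $1-\rho/|B|^2$ over the other frequencies of the grid. Lemma 3.7 and the Lipschitz property of $\sigma_\beta$ give
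$$\|h^{l+1}(x)-h^{l+1}(Tx)\|_2\le r\,\|h^l(x)-h^l(Tx)\|_2.$$
Iterating from $\|x-Tx\|_2\le2\|x\|_2$ and applying $A$ proves the proposition. ∎
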